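\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\vm}{\mathbf{m}}

\begin{document}

\title{A Nearly Linear Gap between Scalar and Vector Linear Solvability of Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast network with $N$ receivers has a scalar linear solution over every finite field of size at least $N$, and vector linear network coding (LNC) is known to permit a smaller alphabet on some networks. This paper shows that the saving can cover almost the whole range. For every sufficiently large $N$, we construct a minimal multicast network with $N$ receivers that is vector linearly solvable over every finite field in every dimension $L\ge2$, and hence with an alphabet of size $4$, but has no scalar linear solution over any field of size at most $cN/\ln^2N$. Here $c>0$ is an absolute constant, and the number of source messages is polynomial in $N$. The bound is optimal up to a factor $O(\ln^2N)$. When vector solutions are required in only one fixed characteristic, a second construction excludes scalar solutions over all fields of size at most $Q$ with $O(\ln^2Q)$ source messages and $O(Q\ln^6Q)$ edges. The gap can therefore be nearly linear even in the total size of the network.
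\end{abstract}

\begin{IEEEkeywords}
Vector network coding, scalar network coding, multicast networks, alphabet size, gain graphs, expanders.
\end{IEEEkeywords}

\section{Introduction}

Linear network coding (LNC) \cite{LYC,KM} enables a source to deliver $\omega$ data units to all receivers whose maximum flow is at least $\omega$. In \emph{scalar LNC}, a data unit is one element of a finite field, and nodes combine data units with coefficients from that field. In \emph{vector LNC} \cite{Medard,EF}, a data unit belongs to $\GF(q)^L$ and the coefficients are $L\times L$ matrices. For a multicast network, let $q_s$ be the least size of a field admitting a scalar linear solution, and let $q_v$ be the least alphabet size $q^L$ admitting a vector linear solution. With $N$ receivers, the algorithm of Jaggi \emph{et al.} \cite{Jaggi} gives
\[
q_v\le q_s\le 2N .
\]

Ebrahimi and Fragouli \cite{EF} conjectured that the first inequality can be strict. Sun, Yang, Long, Yin and Li \cite{Sun} gave the first examples. Their main result states that for each prime $p$ and infinitely many $L$, some multicast network is solvable over $\GF(p)^L$ and has $q_s>p^L$.

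Larger gaps have been found since. For even $\omega\ge4$, Etzion and Wachter-Zeh \cite{EW} constructed generalized combination networks that are solvable over $\GF(q)^L$ and have $q_s=q^{(1-2/\omega)L^2+O(L)}$. For generalized combination networks with direct links, $r$ middle nodes and all other parameters fixed, Liu \emph{et al.} \cite{Liu} showed that $\log q_s-\log q_v=\Theta(\log r)$. Cai \emph{et al.} \cite{Cai} studied minimal networks, from which no edge can be removed. For those with $\omega=2$ and $q_v=q^L$, they proved that $q_s$ is at most the least prime power not below $q^L+q^{L-1}-1$, and that this is attained when $q\ge5$ or $L\le3$. In each of these results, $q_s$ tends to infinity only along with $q_v$. This leaves the following question.
\begin{itemize}
\item If a multicast network with $N$ receivers is solvable over a fixed alphabet, such as $\GF(2)^2$, how large can $q_s$ be?
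\end{itemize}

The first part of this paper answers the question up to a factor $O(\ln^2N)$. Theorem~\ref{thm:main} states the following, with an absolute constant $c>0$.
\begin{itemize}
\item For every sufficiently large $N$, one minimal multicast network with $N$ receivers is solvable over $\GF(q)^L$ for \emph{all} prime powers $q$ and \emph{all} $L\ge2$, and has $q_s>cN/\ln^2N$.
\end{itemize}
This network has $q_v=4$, the smallest size of an alphabet of dimension greater than one. Its source dimension $\omega$ grows polynomially with $N$. Even without the requirement of a small vector solution, the best published lower bound on the worst-case value of $q_s$ that we know of has order $\sqrt N$ \cite{Lehman}.

The second part reduces the size of the network, at the price of more logarithmic factors and of vector solutions in just one characteristic. Theorem~\ref{thm:small} states the following.
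\begin{itemize}
\item For a fixed prime $p$ and every sufficiently large $Q$, a minimal multicast network with $\omega=O(\ln^2Q)$ and $O(Q\ln^6Q)$ edges is solvable over $\GF(q)^L$ for all powers $q$ of $p$ and all $L\ge2$, and has $q_s>Q$.
\end{itemize}

Both parts use networks whose receivers test products of coding coefficients around cycles of an auxiliary graph. A test of this kind, on a polygon with parallel sides, governs the Swirl Network of \cite{SunField,Sun}. For general graphs, the underlying linear algebra is that of gain graphs \cite{Zaslavsky}. Abelian labellings without trivial cycles have also been used to bound the field size of maximally recoverable codes \cite{KLR}. Our task is to find cycles that defeat every labelling from a small field, admit a labelling by small noncommuting matrices, and can be tested by few receivers. The first part uses Ramanujan graphs \cite{LPS} and a standard estimate for walks on expanders that goes back to \cite{AKS}. The second adapts a method of counting degenerate closed walks due to Janzer \cite{Janzer} and developed in \cite{JS,KLLT}.

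Section II fixes the model and introduces the class of networks. Sections III and IV contain the two parts above, and Section V is a summary. The technical proofs are in the Appendix.

\section{Preliminaries}

\subsection{Model of Scalar and Vector Linear Codes}

A multicast network is a finite directed acyclic multigraph with a source $s$ and $N$ receivers. The source has $\omega$ outgoing edges, each carrying its own source data unit, and $\omega$ is called the \emph{source dimension}. Each receiver is joined to $s$ by $\omega$ edge-disjoint paths. The network is \emph{minimal} if deleting any one edge destroys this property.

In a \emph{vector linear code over $\GF(q)^L$}, data units are row vectors of length $L$ over $\GF(q)$. An edge $e$ leaving a node $v\ne s$ carries $\sum_{e'}\vm_{e'}\mathbf K_{e',e}$. Here $e'$ runs over the edges entering $v$, the vector $\vm_{e'}$ is the data unit on $e'$, and the \emph{local encoding kernels} $\mathbf K_{e',e}$ are $L\times L$ matrices over $\GF(q)$. The code is a \emph{solution} if the data units entering each receiver determine all the source data units. Scalar linear codes are the case $L=1$. Allowing the source to precode would not affect solvability, since the precoding in a solution must be invertible.

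\begin{theorem}[\cite{Jaggi}]\label{thm:upper}
A multicast network with $N$ receivers is scalar linearly solvable over $\GF(q)$ whenever $q\ge N$. In particular, $q_s\le2N$.
\end{theorem}

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the spectral norm.

\subsection{A Class of Multicast Networks Defined by Cycles}

Let $G=(V,E)$ be a finite directed multigraph without loops, in which every vertex is an end of at most $\Delta$ arcs. We speak of \emph{vertices} and \emph{arcs} in $G$, and of \emph{nodes} and \emph{edges} in a network. A walk may traverse an arc in either direction, unless it is called directed. A \emph{cycle} is a closed walk of positive length with no repeated vertex or arc. A \emph{packing} is a set of vertex-disjoint cycles.

A \emph{labelling} is a map $f$ from $E$ to a group. The label $f(W)$ of a walk $W$ is the ordered product of $f(e)$ for its forward steps and $f(e)^{-1}$ for its backward steps. Changing the starting vertex or the direction of a cycle conjugates or inverts its label.

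Given packings $\mathcal P_1,\dots,\mathcal P_m$, we define a five-layer network $\mathcal N(G;\mathcal P_1,\dots,\mathcal P_m)$ with $\omega=|V|$. The first layer is the source $s$. For each $x\in V$, a layer-2 node $u_x$ has one edge from $s$. For each arc $e$ from $x$ to $y$, a layer-3 node $v_e$ has edges from $u_x$ and $u_y$, and a layer-4 node $w_e$ has one edge from $v_e$.

A receiver is specified by sets $F\subseteq E$ and $R\subseteq V$ of equal size. It has an edge from $w_e$ for every $e\in F$, and an edge from $u_x$ for every $x\notin R$. Partition $E$ greedily into at most $2\Delta-1$ matchings. The receivers are as follows.
\begin{itemize}
\item Each matching $F$ gives two receivers. For one, $R$ is the set of tails of $F$. For the other, it is the set of heads.
\item Each packing gives one receiver, with $F$ and $R$ the sets of arcs and vertices of its cycles.
\end{itemize}
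The network has $N\le m+4\Delta-2$ receivers and $(N+1)|V|+3|E|$ edges.

\begin{lemma}\label{lem:solv}
$\mathcal N(G;\mathcal P_1,\dots,\mathcal P_m)$ is a minimal multicast network. It is solvable over $\GF(q)^L$ if and only if there is a labelling $f:E\to GL_L(q)$ such that $\bI-f(C)$ is invertible for every cycle $C\in\mathcal P_1\cup\dots\cup\mathcal P_m$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:solv}.
\end{proof}

For $L=1$, the condition is that $f(C)\ne1$ for all these cycles. For $L\ge2$, we shall use the following elementary fact.

\begin{lemma}\label{lem:matrices}
For every prime power $q$ and every $L\ge2$, there are $\bA,\bB\in GL_L(q)$ such that $\bI-\bA\bB\bA^{-1}\bB^{-1}$ is invertible.
\end{lemma}
\begin{proof}
By taking block diagonal matrices, it suffices to treat $L=2$ and $L=3$. Let $(\mathbf X,\mathbf Y)$ be, respectively,
\[
\left(\begin{bmatrix}1&1\\0&1\end{bmatrix},\begin{bmatrix}1&0\\1&1\end{bmatrix}\right),\qquad
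\left(\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\begin{bmatrix}1&0&0\\-1&1&0\\-1&-1&1\end{bmatrix}\right).
\]
In both cases $\det(\mathbf X-\mathbf Y)=1$. The matrices $\mathbf X-\bI$ and $\mathbf Y-\bI$ are nilpotent of rank $L-1$, so $\mathbf Y=\bB\mathbf X\bB^{-1}$ for some $\bB\in GL_L(q)$. Put $\bA=\mathbf X\bB^{-1}$. Then $\bA\bB=\mathbf X$ and $\bB\bA=\mathbf Y$, so $\bI-\bA\bB\bA^{-1}\bB^{-1}=(\mathbf Y-\mathbf X)\mathbf Y^{-1}$.
\end{proof}

\section{Multicast Networks with a Nearly Linear Gap}

We first give a method that turns a suitable set of cycles into a network with few receivers and no small scalar solution. We then introduce cycles that always admit vector solutions, and illustrate them with an explicit network. Finally, we apply the method to such cycles in an expander.

\subsection{A Greedy Construction Method}

Let $Q\ge2$ be an integer, $\beta>0$ and $0<\rho<1$. Let $\mathcal F_Q$ be the set of all labellings $E\to\GF(q')^\times$, over all prime powers $q'\le Q$. A set $\mathcal C$ of cycles of $G$ is \emph{$(Q,\beta,\rho)$-unavoidable} if, for every $U\subseteq V$ with $|U|\le\beta$, there is a probability distribution on the cycles $C\in\mathcal C$ disjoint from $U$ such that
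\[
\Pr[f(C)=1]\ge\rho\qquad\text{for every }f\in\mathcal F_Q.
\]
The freedom to delete $U$ is what lets one receiver test many cycles.

\begin{algorithm}\label{alg}
Let $\mathcal C$ be $(Q,\beta,\rho)$-unavoidable. Start with $\mathcal F=\mathcal F_Q$ and an empty current packing. Repeat the following steps until $\mathcal F$ is empty.
\begin{itemize}
\item If the current packing covers more than $\beta$ vertices, open a new empty packing.
\item Among the cycles of $\mathcal C$ disjoint from the current packing, choose $C$ to maximize the number of $f\in\mathcal F$ with $f(C)=1$.
\item Add $C$ to the current packing and remove these labellings from $\mathcal F$.
\end{itemize}
Output the network $\mathcal N(G;\mathcal P_1,\dots,\mathcal P_m)$ defined by the resulting packings.\hfill$\blacksquare$
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Suppose that $\mathcal C$ is $(Q,\beta,\rho)$-unavoidable and that its cycles have length at most $\ell$. Then Algorithm~\ref{alg} outputs a network with $q_s>Q$ and
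\[
N\le4\Delta+\frac{\ell\,(|E|+1)\ln Q}{\rho\beta}.
\]
\end{theorem}
\begin{proof}
Apply the definition with $U$ the vertex set of the current packing. A random cycle removes an expected fraction at least $\rho$ of $\mathcal F$, so the chosen cycle removes at least this fraction. Since $|\mathcal F_Q|\le Q^{|E|+1}$, the algorithm stops after at most $M=\lceil\rho^{-1}(|E|+1)\ln Q\rceil$ rounds. Each packing but the last contains more than $\beta/\ell$ cycles, and the last is nonempty. Hence $m\le1+(M-1)\ell/\beta$, which gives the bound on $N$. Every $f\in\mathcal F_Q$ has $f(C)=1$ for a chosen cycle $C$, so $q_s>Q$ by Lemma~\ref{lem:solv}.
\end{proof}

\subsection{Crossed Cycles and an Explicit Network}

Suppose that every arc of $G$ carries one of the \emph{marks} $1,a,b$. Let $Z$ and $Z'$ be directed cycles, each with exactly one arc marked $a$ and exactly one marked $b$. Call $(Z,Z')$ a \emph{crossed pair} if
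\begin{itemize}
\item their common vertices and arcs form a directed path $P$ with at least one arc, and all arcs of $P$ are marked $1$;
\item after leaving $P$, the cycle $Z$ meets $a$ before $b$, whereas $Z'$ meets $b$ before $a$.
\end{itemize}
A crossed pair defines a \emph{crossed cycle} $C(Z,Z')$. It follows $Z$ from the last vertex of $P$ to the first, and returns backwards along the part of $Z'$ outside $P$.

\begin{lemma}\label{lem:crossed}
(i) Every labelling $f$ by an abelian group satisfies $f(C(Z,Z'))=f(Z)f(Z')^{-1}$.

(ii) If all cycles in $\mathcal P_1,\dots,\mathcal P_m$ are crossed, then $\mathcal N(G;\mathcal P_1,\dots,\mathcal P_m)$ is solvable over $\GF(q)^L$ for every prime power $q$ and every $L\ge2$.
\end{lemma}
\begin{proof}
In (i), the factor $f(P)$ cancels. For (ii), label the arcs marked $1,a,b$ by $\bI,\bA,\bB$, respectively, with $\bA,\bB$ from Lemma~\ref{lem:matrices}. Every crossed cycle has label $\bA\bB(\bB\bA)^{-1}=\bA\bB\bA^{-1}\bB^{-1}$, so Lemma~\ref{lem:solv} applies.
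\end{proof}

The pigeonhole principle now gives a gap of order $\sqrt N$, without any search.

\begin{proposition}\label{prop:explicit}
For every integer $Q\ge2$, there is an explicit minimal multicast network with $\omega=Q(Q+1)$ and $N\le\binom Q2+10$ that is solvable over $\GF(q)^L$ for all prime powers $q$ and all $L\ge2$, and is scalar linearly solvable over $\GF(q')$ if and only if $q'>Q$.
\end{proposition}
\begin{proof}
Take disjoint directed cycles $Z_1,\dots,Z_Q$, where $Z_i$ has the arcs $h_{i1},c_{i1},\dots,h_{iQ},c_{iQ}$ in this order. For $i\ne j$, identify $h_{ij}$ with $h_{ji}$, tail with tail and head with head. The resulting graph has $Q(Q+1)$ vertices and $\Delta=3$. The cycles $Z_i$ and $Z_j$ share only $h_{ij}$ and its ends.

Mark each $h_{ii}$ by $a$, each $c_{iQ}$ by $b$, and the other arcs by $1$. Then $(Z_i,Z_j)$ is a crossed pair for $j<i$. Use each of the $\binom Q2$ crossed cycles as a packing on its own. Lemma~\ref{lem:crossed}(ii) gives the vector solutions. By Lemmas~\ref{lem:solv} and~\ref{lem:crossed}(i), a scalar solution over $\GF(q')$ exists exactly when $f(Z_1),\dots,f(Z_Q)$ can be made distinct in $\GF(q')^\times$. These labels can be prescribed freely through the arcs $h_{ii}$, so the condition is $q'-1\ge Q$.
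\end{proof}

\begin{remark}
Taking $Q=q^L$ gives the conclusion of \cite{Sun} for every $q$ and every $L\ge2$, independently of the proofs there. This independence is useful. In the arXiv version of \cite{Sun}, the argument for infinitely many $L$ requires distinct block diagonal matrices to have an invertible difference, which fails when they share a block.
\end{remark}

\subsection{Networks with a Nearly Optimal Number of Receivers}

To do better, we need crossed cycles that are short and can be packed densely in a graph of bounded degree.

\begin{lemma}\label{lem:expander}
There is an absolute constant $\Delta$ with the following property. For every sufficiently large $Q$, there is a marked graph with $2n$ vertices, where $n=\Theta(Q^{15})$, and with maximum degree at most $\Delta$, that has a $\left(Q,10^{-5}n,\frac1{500Q}\right)$-unavoidable set of crossed cycles of length $O(\ln Q)$.
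\end{lemma}

The proof is in Appendix~\ref{app:expander}, and the idea is as follows. The arcs marked $a$ and $b$ cut a random closed walk into two halves. Its label takes fewer than $Q$ values. In an expander, this is too little information to tell a random vertex of one half from a random vertex of the other. Two walks that meet in opposite halves therefore have equal labels with probability $\Omega(1/Q)$. Large girth ensures that they almost always form a crossed pair.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every sufficiently large $N$, some minimal five-layer multicast network with $N$ receivers and source dimension $O(N^{15})$
\begin{itemize}
\item is vector linearly solvable over $\GF(q)^L$ for every prime power $q$ and every $L\ge2$;
\item is not scalar linearly solvable over $\GF(q')$ for any $q'\le cN/\ln^2N$.
\end{itemize}
\end{theorem}
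\begin{proof}
Apply Algorithm~\ref{alg} to the cycles of Lemma~\ref{lem:expander}. Since $|E|\le\Delta n$, Theorem~\ref{thm:greedy} gives a network with $q_s>Q$ and at most $c_0Q\ln^2Q$ receivers, for an absolute constant $c_0\ge1$. It is minimal by Lemma~\ref{lem:solv}, and it has the stated vector solutions by Lemma~\ref{lem:crossed}(ii). Put $c=1/c_0$ and $Q=\lfloor cN/\ln^2N\rfloor$. There are then at most $N$ receivers. Duplicating receivers makes their number exactly $N$ and affects neither minimality nor solvability.
\end{proof}

\begin{corollary}
Fix a prime power $q$ and $L\ge2$. For sufficiently large $N$, the largest $q_s$ among multicast networks with $N$ receivers that are solvable over $\GF(q)^L$ lies between $cN/\ln^2N$ and $2N$. Among all multicast networks with $N$ receivers, the largest value of $\log_2q_s-\log_2q_v$ is $\log_2N-O(\ln\ln N)$.
\end{corollary}
\begin{proof}
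Combine Theorems~\ref{thm:upper} and~\ref{thm:main}.
\end{proof}

\section{A Nearly Linear Gap with Small Source Dimension}

The networks of Theorem~\ref{thm:main} have many more edges than receivers. We now replace the large sparse graph by a small dense one. In place of crossed cycles, we take all cycles of a given length whose label in a finite group is conjugate to a fixed commutator.

Let $\Gamma$ be a finite group. Define $G_{n,\Gamma}$ on the vertex set $[2n]$ by placing, for all $x<y$ and all $g\in\Gamma$, one arc $e$ from $x$ to $y$ with label $\lambda(e)=g$.

\begin{lemma}\label{lem:dense}
Fix a finite group $\Gamma$ and a commutator $\sigma\in\Gamma$. For sufficiently large $Q$, put $K=2\lceil2\ln Q\rceil$ and $n=4K^2$. Then the cycles $C$ of length $K$ in $G_{n,\Gamma}$ with $\lambda(C)$ conjugate to $\sigma$ form a $\left(Q,n,\frac1{4Q}\right)$-unavoidable set.
\end{lemma}
\begin{proof}
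See Appendix~\ref{app:dense}.
\end{proof}

\begin{theorem}\label{thm:small}
Fix a prime $p$. For every sufficiently large $Q$, there is a minimal five-layer multicast network with source dimension $O(\ln^2Q)$, with $O(Q\ln^4Q)$ receivers and with $O(Q\ln^6Q)$ edges that
\begin{itemize}
\item is vector linearly solvable over $\GF(q)^L$ for every power $q$ of $p$ and every $L\ge2$;
\item is not scalar linearly solvable over $\GF(q')$ for any prime power $q'\le Q$.
\end{itemize}
The implied constants depend only on $p$.
\end{theorem}
\begin{proof}
Let $\Gamma=GL_2(p)\times GL_3(p)$. By Lemma~\ref{lem:matrices}, it contains a commutator $\sigma=(\sigma_2,\sigma_3)$ with $\bI-\sigma_2$ and $\bI-\sigma_3$ invertible. Apply Algorithm~\ref{alg} to the cycles of Lemma~\ref{lem:dense}. Here $\omega=2n=O(\ln^2Q)$, $\Delta=O(n)$ and $|E|=O(n^2)$. Theorem~\ref{thm:greedy} gives $q_s>Q$ and
\[
N=O(KnQ\ln Q)=O(Q\ln^4Q).
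\]
The number of edges is $(N+1)\omega+3|E|=O(Q\ln^6Q)$.

Write $L=2i+3j$ with $i,j\ge0$. Let $\psi:\Gamma\to GL_L(q)$ send $(g_2,g_3)$ to the block diagonal matrix with $i$ blocks $g_2$ and $j$ blocks $g_3$. Under the labelling $\psi\circ\lambda$, every chosen cycle has label conjugate to $\psi(\sigma)$, and $\bI-\psi(\sigma)$ is invertible. Lemma~\ref{lem:solv} completes the proof.
\end{proof}

By Theorem~\ref{thm:upper}, a network with $q_s>Q$ has more than $Q/2$ receivers, and hence more than $Q/2$ edges. The number of edges in Theorem~\ref{thm:small} is thus optimal up to a factor $O(\ln^6Q)$.

\section{Summary}

A multicast network with $N$ receivers can be solvable over every vector alphabet of dimension at least two, including $\GF(2)^2$, while scalar LNC needs a field of size $\Omega(N/\ln^2N)$. If vector solutions are required in one fixed characteristic, the scalar field size can be nearly linear in the number of edges, with polylogarithmic source dimension. Both results rest on commutators, which are trivial in a field but can have no nonzero fixed vector already in dimension two.

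We have not determined whether the factor $\ln^2N$ can be removed. The source dimension grows in all our constructions, so they do not address the gap at fixed $\omega$. Finally, Algorithm~\ref{alg} is not efficient, and the explicit network of Proposition~\ref{prop:explicit} reaches only the order $\sqrt N$.

\appendices

\section{Proof of Lemma~\ref{lem:solv}}\label{app:solv}

Consider a receiver given by $(F,R)$. There is a bijection assigning to each $e\in F$ an end $x\in R$. For a packing, it is obtained by going around each cycle. The paths through $u_x,v_e,w_e$, together with the direct paths through $u_x$ for $x\notin R$, are $\omega$ edge-disjoint paths from $s$ to the receiver.

The source has exactly $\omega$ outgoing edges and each receiver has exactly $\omega$ incoming edges, so none of these can be deleted. Let $x$ be an end of an arc $e$, and take the matching receiver with $e\in F$ and $x\in R$. The only path from $u_x$ to this receiver passes through $v_e$ and $w_e$. Deleting $(u_x,v_e)$ or $(v_e,w_e)$ therefore reduces its maximum flow below $\omega$. This proves minimality.

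Let $\vm_x$ be the source data unit sent to $u_x$. In any linear code, for an arc $e$ from $x$ to $y$, the edge $(v_e,w_e)$ carries
\[
\mathbf y_e=\vm_x\mathbf P_e-\vm_y\mathbf P'_e
\]
for some $L\times L$ matrices $\mathbf P_e,\mathbf P'_e$. Any choice of these matrices can be realized. The input of the receiver $(F,R)$ is a linear function of $(\vm_x)_{x\notin R}$ and $(\mathbf y_e)_{e\in F}$, and it equals this tuple when layers 2 and 4 simply forward. A solution thus exists if and only if the matrices can be chosen so that, for every receiver, the system
\begin{equation}\label{eq:kernel}
\vm_x=\mathbf 0\quad(x\notin R),\qquad \mathbf y_e=\mathbf 0\quad(e\in F)
\end{equation}
has only the zero solution.

For the matching receivers, this says exactly that all $\mathbf P_e$ and $\mathbf P'_e$ are invertible. In that case put $f(e)=\mathbf P_e(\mathbf P'_e)^{-1}$. Every labelling by $GL_L(q)$ arises in this way, and $\mathbf y_e=\mathbf 0$ becomes $\vm_y=\vm_xf(e)$. For a packing receiver, \eqref{eq:kernel} splits into independent systems, one for each cycle $C$. The solutions on $C$ correspond to the vectors $\vm$ at its starting vertex with $\vm f(C)=\vm$. Only the zero solution exists precisely when $\bI-f(C)$ is invertible.\hfill$\square$

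\section{Proof of Lemma~\ref{lem:expander}}\label{app:expander}

We use the following theorem of Lubotzky, Phillips and Sarnak \cite{LPS}. Let $d$ and $r$ be primes congruent to $1$ modulo $4$, with $r$ sufficiently large in terms of $d$, and with $d$ a quadratic nonresidue modulo $r$. Then there is a connected $(d+1)$-regular bipartite graph with $r(r^2-1)$ vertices and girth at least $4\log_dr-\log_d4$, whose eigenvalues other than $\pm(d+1)$ have modulus at most $2\sqrt d$.

\medskip\noindent\emph{Step 1: The graph.}
Put $\varepsilon=10^{-5}$ and fix a prime $d>10^{11}$ with $d\equiv1\pmod4$. By quadratic reciprocity and the prime number theorem for arithmetic progressions, an admissible $r\in[Q^5,2Q^5]$ exists for all large $Q$. Put $n=r(r^2-1)/2=\Theta(Q^{15})$.

Choose a perfect matching of the bipartite graph. Name the vertices of its two sides $v^-$ and $v^+$, for $v\in[n]$, so that $v^-$ is matched to $v^+$. Let $D$ be the digraph on $[n]$ with an arc $u\to v$ whenever $u\ne v$ and $u^+$ is adjacent to $v^-$. All its in-degrees and out-degrees equal $d$.

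The marked graph $G$ has the vertices $v^\pm$. It has one arc $v^-\to v^+$ marked $1$ for each $v$. For each arc $u\to v$ of $D$, it has three parallel arcs $u^+\to v^-$, marked $1,a,b$. Thus $\Delta=3d+1$. Put
\[
k=\lceil20\ln n\rceil,\qquad K=6k,
\]
and let $\mathcal C$ be the set of crossed cycles of length at most $4K$.

Let $\bT$ be the adjacency matrix of $D$ divided by $d$, and let $\bJ$ have all entries $1/n$. The matrix $\bT$ is doubly stochastic, and $d\bT+\bI$ is the biadjacency matrix of the bipartite graph. Hence
\[
\|\bT-\bJ\|\le(2\sqrt d+1)/d\le\varepsilon .
\]
Since $\bT^j=\bJ+(\bT-\bJ)^j$, it follows that
\begin{equation}\label{eq:mix}
\bT^j(u,v)\le2/n\qquad(j\ge k).
\end{equation}

Let $g$ be the largest integer such that $8g$ is less than the girth, and put $\delta=d^{-g}$. Then $\delta=O(r^{-1/2})=O(n^{-1/6})$. A directed walk of length $j$ from $u$ to $v$ in $D$ gives a non-backtracking walk of length $2j$ from $u^-$ to $v^-$ in the bipartite graph. Two distinct such walks with the same ends contain a cycle in their union. Therefore
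\begin{equation}\label{eq:unique}
\text{for all $u,v$, at most one directed walk from $u$ to $v$ in $D$ has length in $[0,2g]$.}
\end{equation}
In particular $d^g\le n$, so $g\le k$. Also $\bT^j(u,u)=0$ for $1\le j\le2g$. All entries of $\bT^g$ are at most $\delta$, and the same then holds for $\bT^j$ with $j\ge g$. One of $j$ and $K-j$ is always at least $k$, so \eqref{eq:mix} gives
\begin{equation}\label{eq:two}
\bT^j(u,v)\,\bT^{K-j}(v,u)\le\frac{2\delta}n
\quad\text{if $g\le j\le K-g$, or if $u=v$ and $0<j<K$.}
\end{equation}

\medskip\noindent\emph{Step 2: Closed walks avoiding a given set.}
Let $U$ be a set of at most $\varepsilon n$ vertices of $G$, and let $U_0=\{v:v^-\in U\text{ or }v^+\in U\}$. Let $\mathcal W$ be the set of closed directed walks $z=(z_t)_{t\in\mathbb Z/K\mathbb Z}$ in $D$ that avoid $U_0$. Then $|\mathcal W|=\tau d^K$, where $\tau=\tr\big((\Pi\bT\Pi)^K\big)$ and $\Pi$ is the coordinate projection onto $[n]\setminus U_0$.

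The symmetric matrix $\Pi\bJ\Pi$ has one eigenvalue $1-|U_0|/n\ge1-\varepsilon$, and its other eigenvalues are zero. Every matrix on the segment from $\Pi\bJ\Pi$ to $\Pi\bT\Pi$ is within $\varepsilon$ of it in norm. By the Bauer--Fike theorem, each eigenvalue of such a matrix lies within $\varepsilon$ of one of these two values. By continuity, $\Pi\bT\Pi$ has exactly one eigenvalue in the first disc. That eigenvalue is real, since nonreal eigenvalues come in conjugate pairs. As $K\le120\ln n+6$, for large $n$ we obtain
\begin{equation}\label{eq:tau}
\tau\ge(1-2\varepsilon)^K-n\varepsilon^K\ge n^{-1/100}.
\end{equation}

For $z\in\mathcal W$, let $\hat z$ be the closed directed walk $z_1^-,z_1^+,\dots,z_K^-,z_K^+,z_1^-$ in $G$ that uses the arc marked $a$ after $z_{3k}^+$, the arc marked $b$ after $z_{6k}^+$, and arcs marked $1$ elsewhere. It avoids $U$. Put
\[
X=\{k+1,\dots,2k\},\qquad Y=\{4k+1,\dots,5k\}.
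\]
Let $\pi(v)$ be the fraction of $z\in\mathcal W$ with $z_t=v$. It does not depend on $t$, because $\mathcal W$ is invariant under cyclic shifts.

Independently draw $v$ from $\pi$, and $i\in X$ and $j\in Y$ uniformly. Then independently draw $z$ uniformly among the members of $\mathcal W$ with $z_i=v$, and $z'$ uniformly among those with $z'_j=v$. The pair $(z,i)$ is uniform on $\mathcal W\times X$, the pair $(z',j)$ is uniform on $\mathcal W\times Y$, and the two pairs are independent given $v$.

\medskip\noindent\emph{Step 3: The two walks almost always form a crossed pair.}
Put $w_t=z_{i+t}$ and $w'_t=z'_{j+t}$, with indices represented in $(-K/2,K/2]$. Call a pair $(w,w')$ of closed directed walks of length $K$ with $w_0=w'_0$ \emph{bad} if one of them repeats a vertex, or if $w_s=w'_t$ for some $s,t$ with $\max(|s|,|t|)\ge g$.

Suppose that our pair is not bad and that $w_s=w'_t$, so $|s|,|t|<g$. If $s$ and $t$ had opposite signs, there would be a closed directed walk of positive length less than $2g$, contrary to \eqref{eq:unique}. Hence both are nonnegative or both are nonpositive. Now \eqref{eq:unique} shows that $s=t$ and that the walks agree at all indices between $0$ and $s$.

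The common vertices thus form a single common segment, with indices in an interval containing $0$ and contained in $(-g,g)$. As $g\le k$, this segment lies within positions $1,\dots,3k$ of $z$ and within positions $3k+1,\dots,6k$ of $z'$. Consequently $(\hat z,\hat z')$ is a crossed pair, whose common path contains the arc $v^-\to v^+$. The cycle $C(\hat z,\hat z')$ belongs to $\mathcal C$ and avoids $U$.

We now count bad pairs. By \eqref{eq:mix}, there are at most $2d^K/n$ closed walks with a given $w_0$, and at most $2d^K$ in all. By \eqref{eq:two}, at most $2\delta d^K$ closed walks have the same vertex at two specified positions. So at most
\[
2\binom K2\cdot2\delta d^K\cdot\frac{2d^K}n\le\frac{4K^2\delta d^{2K}}n
\]
pairs contain a walk with a repeated vertex.

Next fix $s,t$ with $|t|\ge g$. For each $w$, \eqref{eq:two} allows at most $2\delta d^K/n$ walks $w'$ with $w'_0=w_0$ and $w'_t=w_s$. The case $|s|\ge g$ is symmetric. Each of the at most $K^2$ choices of $(s,t)$ therefore contributes at most $4\delta d^{2K}/n$ pairs. In total there are at most $8K^2\delta d^{2K}/n$ bad pairs.

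A given pair of members of $\mathcal W$ with $w_0=w'_0=v$ is drawn with probability $1/(\pi(v)|\mathcal W|^2)$. Put $\theta=K\sqrt\delta/\tau$. The vertices with $\pi(v)<\theta/n$ have total probability at most $\theta$. Using \eqref{eq:tau} and $\frac1{12}-\frac1{100}>\frac1{15}$, we get
\begin{equation}\label{eq:bad}
\Pr[\text{bad}]\le\theta+\frac{8K^2\delta}{\theta\tau^2}=9\theta
=O\big(n^{-1/12+1/100}\ln n\big)=o(1/Q).
\end{equation}
This bound is uniform in $U$.

\medskip\noindent\emph{Step 4: The two labels agree with probability at least $1/(400Q)$.}
Fix $f\in\mathcal F_Q$, with values in $H=\GF(q')^\times$. For $h\in H$ and $u\in[n]$, put
\[
\nu(h,u)=\Pr[f(\hat z)=h,\ z_i=u],\qquad \nu'(h,u)=\Pr[f(\hat z')=h,\ z'_j=u],
\]
and let $\mu=\sum_{h,u}\min\{\nu(h,u),\nu'(h,u)\}$. Since $\sum_{h,u}\pi(u)=|H|<Q$, conditional independence and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
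\Pr[f(\hat z)=f(\hat z')]=\sum_{h}\sum_{u:\,\pi(u)>0}\frac{\nu(h,u)\nu'(h,u)}{\pi(u)}\ge\frac{\mu^2}{Q}.
\end{equation}
Let $S_h=\{u:\nu(h,u)>\nu'(h,u)\}$. Then $\mu$ is the average over $z\in\mathcal W$ of
\[
\varphi(z)=\frac{|\{t\in X:z_t\notin S_{f(\hat z)}\}|+|\{t\in Y:z_t\in S_{f(\hat z)}\}|}{k}.
\]

Fix $h$. Put $(R,I)=(S_h,X)$ if $|S_h|\le n/2$, and $(R,I)=([n]\setminus S_h,Y)$ otherwise. In both cases $|R|\le n/2$. A walk with $f(\hat z)=h$ and $\varphi(z)<1/10$ lies outside $R$ at fewer than $k/10$ positions of $I$. Let $\Lambda$ be the diagonal matrix with entries $1$ on $R$ and $1/2$ elsewhere. Then
\[
\|\Lambda\bT\|\le\|\Lambda\bJ\|+\varepsilon\le\sqrt{5/8}+\varepsilon<0.8 .
\]
Give each closed directed walk of length $K$ the weight $\prod_{t\in I}\Lambda(z_t,z_t)$. Since $I$ consists of $k$ consecutive positions and $\|\bT\|=1$, the total weight is
\[
d^K\tr\big((\Lambda\bT)^k\bT^{K-k}\big)\le d^Kn\,(0.8)^k.
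\]
Each walk with $f(\hat z)=h$ and $\varphi(z)<1/10$ has weight at least $2^{-k/10}$. The number of such walks is therefore at most
\[
d^Kn\,(0.8\cdot2^{1/10})^k\le d^Kn\,e^{-0.15k}\le d^Kn^{-2}.
\]
Summing over $h$, the fraction of $z\in\mathcal W$ with $\varphi(z)<1/10$ is at most $Qn^{-2}/\tau\le1/2$. Hence $\mu\ge1/20$, and the probability in \eqref{eq:cs} is at least $1/(400Q)$.

Finally, condition on the pair not being bad, and take $C=C(\hat z,\hat z')$. This distribution does not depend on $f$. By Lemma~\ref{lem:crossed}(i) and \eqref{eq:bad},
\[
\Pr[f(C)=1]\ge\frac1{400Q}-o(1/Q)\ge\frac1{500Q}
\]
for all sufficiently large $Q$, uniformly in $U$ and $f$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

Write $\gamma=|\Gamma|$ and $d=(n-1)\gamma$. Since $(3/4)^K\le Q^{-1.1}$, we may assume that $K\ge4$ and
\begin{equation}\label{eq:small}
n\gamma Q\,(3/4)^K\le1/8 .
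\end{equation}
Given $U$ with $|U|\le n$, choose a set $V'$ of $n$ vertices disjoint from it. For distinct $x,y\in V'$ and $g\in\Gamma$, exactly one step from $x$ to $y$, forward or backward, has $\lambda$-label $g$.

Let $\Omega$ be the set of pairs $(g,W)$, where $g\in\Gamma$ and $W$ is a closed walk of length $K$ in $V'$, with a specified starting vertex, such that $g\lambda(W)=\sigma g$. Once $g$, the vertices and the first $K-1$ arcs are chosen, the last arc is determined. Hence
\[
|\Omega|\le n(n-1)^{K-1}\gamma^K\le2d^K.
\]
Fix $f\in\mathcal F_Q$, with values in $H=\GF(q')^\times$. We shall show that at least $d^K/(2Q)$ pairs in $\Omega$ have $W$ a cycle with $f(W)=1$. The lemma then follows by drawing $(g,W)$ uniformly among the pairs of $\Omega$ in which $W$ is a cycle.

\medskip\noindent\emph{Step 1: A trace formula.}
Form a graph on $V'\times\Gamma\times H$ by joining $(x,g,h)$ to $(y,g\lambda(e),hf(e))$ for every step $e$ from $x$ to $y$. A reversed step has inverse labels, so this graph is undirected and $d$-regular. Let $\bT$ be its adjacency matrix divided by $d$. Let $\Pi_x$ be the coordinate projection onto the vertices with first coordinate $x$.

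Left multiplication by $\Gamma$ on the second coordinate commutes with $\bT$ and with every $\Pi_x$. Let $\bS$ be the permutation matrix sending the basis vector of $(x,g,h)$ to that of $(x,\sigma g,h)$. A walk of length $K$ from $(x,g,h)$ to $(x,\sigma g,h)$ corresponds to a pair $(g,W)\in\Omega$ with $f(W)=1$, together with an arbitrary $h\in H$. The number of such pairs is therefore
\begin{equation}\label{eq:count}
\frac{d^K}{|H|}\tr(\bT^K\bS).
\end{equation}

\medskip\noindent\emph{Step 2: The commutator has little effect on the trace.}
For each complex character $\chi$ of $H$, the functions of the form $\phi(x,g)\chi(h)$ make up a subspace invariant under $\bT$ and $\Gamma$. As $H$ is abelian, these subspaces give an orthogonal decomposition of the whole space. On each of them, $\bT$ acts as a Hermitian matrix of order $n\gamma$ with exactly $d$ nonzero entries in every row, all of modulus $1/d$. The squares of its eigenvalues thus sum to
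\[
\frac{n\gamma}d=\frac n{n-1}<2\left(\frac34\right)^2.
\]
Consequently, an eigenvalue of modulus at least $3/4$ is simple within its subspace. The group $\Gamma$ acts on the corresponding line through a homomorphism to $\mathbb C^\times$, and the commutator $\sigma$ acts on it trivially.

Within each subspace, choose an orthonormal basis of common eigenvectors of $\bT$ and $\bS$. Denote all these vectors by $\xi_r$, with eigenvalues $\mu_r$ for $\bT$ and $\zeta_r$ for $\bS$. There are at most $n\gamma Q$ of them. We have $|\zeta_r|=1$ for all $r$, and $\zeta_r=1$ whenever $|\mu_r|\ge3/4$.

Put $\tau=\tr\bT^K$. Since $K$ is even and $1$ is an eigenvalue, $\tau\ge1$. Separating the eigenvalues of modulus less than $3/4$ and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:traces}
\tr(\bT^K\bS)\ge\tau-\frac14\ge\frac34\tau,\qquad
\tr\bT^{K-2}\le\frac{16}9\left(\tau+\frac18\right)\le2\tau .
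\end{equation}

\medskip\noindent\emph{Step 3: Few of the walks repeat a vertex.}
As in \cite{Janzer,JS,KLLT}, we compare degenerate walks with closed walks that are two steps shorter. Fix positions $0\le i<j<K$ and put $m=j-i$. Consecutive vertices of a closed walk differ, so a repetition at these positions requires $2\le m\le K-2$. Among the pairs counted in \eqref{eq:count}, the number with the same vertex at positions $i$ and $j$ is
\[
\frac{d^K}{|H|}\sum_x\tr(\bT^i\Pi_x\bT^m\Pi_x\bT^{K-j}\bS)
=\frac{d^K}{|H|}\sum_x\tr(\Pi_x\bT^m\Pi_x\bT^{K-m}\bS).
\]
For real $y,z\ge0$,
\[
y^2z^{K-2}+y^{K-2}z^2-y^mz^{K-m}-y^{K-m}z^m
=y^2z^2(y^{m-2}-z^{m-2})(y^{K-m-2}-z^{K-m-2})\ge0 .
\]
The numbers $c_{rs}=|\langle\xi_r,\Pi_x\xi_s\rangle|^2$ are symmetric in $r$ and $s$. Hence
\begin{align*}
\big|\tr(\Pi_x\bT^m\Pi_x\bT^{K-m}\bS)\big|
&\le\sum_{r,s}c_{rs}|\mu_r|^m|\mu_s|^{K-m}\\
&\le\sum_{r,s}c_{rs}\,\mu_r^2\,\mu_s^{K-2}
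=\tr(\Pi_x\bT^2\Pi_x\bT^{K-2}).
\end{align*}
A random walk of two steps returns to its initial first coordinate with probability $1/(n-1)$. The symmetric nonnegative matrix $\Pi_x\bT^2\Pi_x$ therefore has row sums, and hence norm, at most $1/(n-1)$. Since $\bT^{K-2}$ is positive semidefinite, the last trace is at most $\tr(\Pi_x\bT^{K-2})/(n-1)$. By \eqref{eq:traces}, the sum of these bounds over $x$ is at most $2\tau/(n-1)$.

Now sum over the $\binom K2$ pairs of positions and subtract from \eqref{eq:count}. As $n=4K^2$, at least
\[
\frac{d^K}{|H|}\left(\frac34-\frac{K(K-1)}{n-1}\right)\tau\ge\frac{d^K}{2Q}
\]
pairs $(g,W)\in\Omega$ have $f(W)=1$ and no repeated vertex. Since $K\ge4$, each such $W$ is a cycle.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{LYC} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, 2003.

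\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, 2003.

\bibitem{Medard} M. M\'edard, M. Effros, D. Karger, and T. Ho, ``On coding for non-multicast networks,'' in \emph{Proc. Allerton Conf.}, 2003.

\bibitem{EF} J. B. Ebrahimi and C. Fragouli, ``Algebraic algorithms for vector network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

\bibitem{Jaggi} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

\bibitem{Sun} Q. T. Sun, X. Yang, K. Long, X. Yin, and Z. Li, ``On vector linear solvability of multicast networks,'' arXiv:1605.02635, 2016.

\bibitem{EW} T. Etzion and A. Wachter-Zeh, ``Vector network coding based on subspace codes outperforms scalar linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018; arXiv:1512.06352.

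\bibitem{Liu} H. Liu, H. Wei, S. Puchinger, A. Wachter-Zeh, and M. Schwartz, ``On the gap between scalar and vector solutions of generalized combination networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~8, 2021; arXiv:2006.04870.

\bibitem{Cai} H. Cai, J. Chrisnata, T. Etzion, M. Schwartz, and A. Wachter-Zeh, ``Network-coding solutions for minimal combination networks and their sub-networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~11, 2020; arXiv:1901.01058.

\bibitem{Lehman} A. Rasala Lehman and E. Lehman, ``Complexity classification of network information flow problems,'' in \emph{Proc. ACM-SIAM SODA}, 2004.

\bibitem{SunField} Q. T. Sun, X. Yin, Z. Li, and K. Long, ``Multicast network coding and field sizes,'' arXiv:1401.3075, 2014.

\bibitem{Zaslavsky} T. Zaslavsky, ``Biased graphs IV: Geometrical realizations,'' \emph{J. Combin. Theory Ser. B}, vol.~89, 2003.

\bibitem{KLR} D. Kane, S. Lovett, and S. Rao, ``The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes,'' arXiv:1702.05773, 2017.

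\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, no.~3, pp.~261--277, 1988.

\bibitem{AKS} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, ``Deterministic simulation in LOGSPACE,'' in \emph{Proc. ACM STOC}, 1987.

\bibitem{Janzer} O. Janzer, ``Rainbow Tur\'an number of even cycles, repeated patterns and blow-ups of cycles,'' arXiv:2006.01062, 2020.

\bibitem{JS} O. Janzer and B. Sudakov, ``On the Tur\'an number of the hypercube,'' arXiv:2211.02015, 2022.

\bibitem{KLLT} J. Kim, J. Lee, H. Liu, and T. Tran, ``Rainbow cycles in properly edge-colored graphs,'' \emph{Combinatorica}, vol.~44, 2024.

\end{thebibliography}

\end{document}
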